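\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mass}[1]{\langle #1\rangle}
\newcommand{\vm}{{\underline{\mu}}}
\newcommand{\ABR}{\mathrm{ABR}}

\title{Overlapping Clusters and the Price of Forgetting in Active Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker must identify one of $H$ hypotheses by adaptively choosing actions, each of which returns a sample from a scalar exponential family. Classical strategies track a likelihood for every hypothesis. Cluster-based elimination instead compares a few representatives under one action, records the winner, and forgets the samples. We determine what this forgetting costs. Our algorithm, $\Psi$, is a polynomial-size tree of sequential tests between two representatives whose clusters overlap. It runs with a pointer, a few counters and one accumulator.

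Assuming that the Kullback--Leibler and Bhattacharyya divergences are comparable, as they are for arbitrary normal means, we prove that: (i) at polynomially small error, $\Psi$ needs $O(\log H)$ times the sample budget of the best unrestricted strategy on every instance; (ii) on some instances \emph{every} strategy with $H^{1-\epsilon}$ bits of memory loses a factor $\Omega(\log H)$, so the price of forgetting is $\Theta(\log H)$ from logarithmic up to almost linear memory; (iii) for the expected number of samples and for the average Bayes risk, the price is $\log H$ up to a factor $\log\log H$; and (iv) with disjoint clusters the loss can be $\Omega(H^2)$.
\end{abstract}

\section{Introduction}
Hypothesis testing asks which of several known models produced the observed data. In diagnosis, fault isolation and spectrum sensing, samples arrive one at a time and each has a cost, so the Decision Maker (DM) should stop as soon as the evidence permits. Wald's test for two hypotheses \cite{Wald} does this while storing one number, the accumulated Log-Likelihood Ratio (LLR). Armitage \cite{Armitage} extended Sequential Hypothesis Testing (SHT) to $H$ hypotheses, and Chernoff \cite{Chernoff} let the DM choose an action before each sample. The asymptotically optimal policies for this active model \cite{Chernoff,NAV,NJ} lack the economy of Wald's test, since they update a likelihood for every hypothesis after every sample.

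Elimination algorithms recover some of that economy. Gan, Jia and Li \cite{GJL} repeat one action until its distribution is identified, discard the inconsistent hypotheses, and continue. At error level $\delta$ they come within a factor $O(s^{-1}\log(H/\delta)\log H)$ of the optimum, where $s$ is the smallest nonzero divergence in the instance. Vershinin, Cohen and Gurewitz \cite{VCG} avoid separating nearly identical distributions. Their $\Phi$-$\Delta$ algorithm clusters the hypotheses under each action, and they show that in a Scalar Exponential Family (SEF) a boundary hypothesis can compete on behalf of its whole cluster. They prove that $\Theta(\log(1/\delta))$ samples are used on a fixed instance as $\delta\to0$, and they ask for better clustering mechanisms. Lin et al.\ \cite{Lin} show that elimination improves lower-order terms in the bounds for Track-and-Stop, which retains all the likelihoods.

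An iteration of $\Phi$-$\Delta$ passes only the name of the winning cluster to the next iteration. Can a procedure that forgets this much compete with the optimal strategy on every instance?

Research on limited memory mostly concerns passive observations \cite{HC,BOS}, where high-dimensional samples can force a loss polynomial in $H$ \cite{Shamir,Raz}. With adaptive actions there are results for noiseless active learning \cite{HKLM} and for particular bandit problems \cite{AW,HLZH}. We know of no earlier result that determines the loss of small-memory strategies over general noisy instances of active SHT.

This paper shows that the loss is one logarithm. The results are as follows.
\begin{itemize}
\item We introduce the $\Psi$ algorithm. It keeps the single-action iterations and boundary representatives of \cite{VCG}, but its clusters overlap and its pruning is gradual. It is computable in polynomial time, and at polynomially small error its sample budget is within $O(\log H)$ of the optimum, with no separation parameter (Theorem~\ref{thm:budget}).
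\item Adding verification gives a guarantee at every error level. The expected number of samples under each hypothesis, and the Average Bayes Risk (ABR) at every sample cost, are matched within $O(\log H\log\log H)$ (Theorem~\ref{thm:seq}, Corollary~\ref{cor:abr}).
\item We prove that no strategy with $H^{1-\epsilon}$ bits of memory, whatever its structure, avoids the logarithm (Theorem~\ref{thm:lower}). In the worst case, $H^{1-\epsilon}$ bits are therefore no better than $O(\log H)$ bits, up to a constant factor (Corollary~\ref{cor:price}).
\item We show that disjoint clusters can lose a factor $\Omega(H^2)$, however they and their representatives are chosen (Proposition~\ref{prop:disjoint}).
\end{itemize}

Several ingredients have precedents. Multiplicative weights are standard in noisy search \cite{Nowak}, and the total weight of pairs is the potential of \cite{GKR}. Threshold trees with overlapping children appear in Indyk's nearest-neighbor structure \cite{Indyk}, random walks on noisy answers in \cite{FRPU}, and search followed by confirmation in \cite{NJ}. Our lower bound treats the memory state as a message between epochs, as in \cite{Shamir}, and uses Maurey's sampling argument \cite{Pisier}. That many weak observations can outperform a few reliable ones was shown for query complexity in \cite{BB}.

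\section{System Model}
\subsection{Notation}
The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $\PP_\theta$ and $\E_\theta$ for probability and expectation under hypothesis $\theta$. For densities $f_i^a$ and $f_j^a$, let $D_a(i,j)$ be the Kullback--Leibler divergence in nats, and put
\[
B_a(i,j)=-\ln\int\sqrt{f_i^af_j^a},\quad h_a(i,j)=\sqrt{1-e^{-B_a(i,j)}}.
\]
These are the Bhattacharyya divergence and the Hellinger distance. The latter obeys the triangle inequality, and $h_a^2\le\min\{1,B_a\}$.

\subsection{Model}
The hypotheses are $\mathcal H=\{0,\dots,H-1\}$ with $H\ge16$, and $\mathcal A$ is a finite set of actions. Under hypothesis $\theta$, each use of action $a$ returns an independent sample with known density $f_\theta^a$. A strategy $\Gamma$ chooses actions adaptively, possibly at random, stops after $N$ samples, and declares $\hat\theta$. Never stopping counts as an error. We assume:
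\begin{enumerate}[label=(A\arabic*)]
\item (Scalar samples) For each $a$, the densities $\{f_\theta^a\}_\theta$ belong to one SEF.
\item (Validity) Every two hypotheses differ under some action.
\item (Comparable divergences) $D_a(i,j)\le\kappa B_a(i,j)$ for all $a,i,j$, where $\kappa\ge1$.
\end{enumerate}
Assumption (A3) places no lower bound on any divergence. It holds with $\kappa=4$ for normal samples with known variance and arbitrary means. It holds with $\kappa=4\kappa_0$ whenever the variance of the sufficient statistic varies by at most a factor $\kappa_0$ over the parameter interval. In particular, $\kappa\le6$ for $\pm1$ samples with means in $[0,1/2]$.

We use three criteria. A strategy has \emph{budget $T$ at level $\delta$} on $\cS\subseteq\mathcal H$ if
\[
\PP_\theta(N\le T,\ \hat\theta=\theta)\ge1-\delta\quad\text{for all }\theta\in\cS .
\]
The least achievable budget on $\mathcal H$ is $T^*(\delta)$. The second criterion is $\E_\theta N$, for each $\theta$ separately. The third is the criterion of \cite{VCG},
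\[
\ABR_\delta(\Gamma)=\frac\delta H\sum_\theta\E_\theta N+p_e(\Gamma),
\]
where $p_e(\Gamma)$ is the average of $\PP_\theta(\hat\theta\ne\theta)$ over $\theta$. Its infimum is $\ABR^*_\delta$.

A \emph{$b$-bit strategy} has at most $2^b$ states, some of which are terminal and carry a decision. At each step it draws an action given the state. It then draws the next state given the state, the action and the sample. Both rules are arbitrary and may depend on time. Thus, as in \cite{HC,Raz}, the read-only program is free and only the memory of past samples is charged. The least budget of a $b$-bit strategy is $T_b^*(\delta)$.

\section{Preliminaries}
\subsection{The Scalar Exponential Family}
Under (A1), $f_\theta^a(x)=\zeta(x)\exp\{\eta_\theta y(x)-A(\eta_\theta)\}$, where $A$ is strictly convex and the dependence on $a$ is suppressed. Say that $\theta$ is \emph{behind $u$ as seen from $v$} if $\eta_u\ne\eta_v$ and $\eta_u$ lies in the closed interval between $\eta_\theta$ and $\eta_v$. The first inequality below is the representative property of \cite{VCG}.

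\begin{lemma}\label{lem:sef}
$B_a(i,j)$ increases strictly as $\eta_j$ moves away from $\eta_i$. If $\theta$ is behind $u$ as seen from $v$, then
\[
\E_\theta[f_v^a/f_u^a]\le1,\qquad \E_\theta\sqrt{f_v^a/f_u^a}\le e^{-B_a(u,v)} .
\]
\end{lemma}
\begin{IEEEproof}
The first claim follows from $B_a(i,j)=\frac12A(\eta_i)+\frac12A(\eta_j)-A(\frac{\eta_i+\eta_j}2)$. For $s\in\{\frac12,1\}$, the quantity $\ln\E_\theta(f^a_v/f^a_u)^s$ depends on $\theta$ only through $A(\eta_\theta+s(\eta_v-\eta_u))-A(\eta_\theta)$. By convexity, among parameters behind $u$ this increment is largest at $\eta_\theta=\eta_u$, where both bounds are equalities.
\end{IEEEproof}

\subsection{The One-Sided Wald Test}\label{sec:wald}
Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

The one-sided test of $i$ against a challenger $v$ applies action $a$ until the LLR of $i$ against $v$ reaches a threshold $g\ge1$. If $\theta$ is behind $v$ as seen from $i$, the test terminates with probability at most $e^{-g}$, by Lemma~\ref{lem:sef} and Ville's inequality. Under $i$, it lasts more than $t$ steps with probability at most $e^{g/2-tB_a(i,v)}$. Its expected length under $i$ is therefore at most $2+2g/B_a(i,v)$.

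\subsection{Change of Measure}
We compare with unrestricted strategies through a truncated form of Chernoff's lower bound.

\begin{lemma}\label{lem:com}
Choose a hypothesis $m_a$ for each action. Let $\QQ$ be the law of a run of $\Gamma$ in which action $a$ samples from $f^a_{m_a}$, and let $t_a<\infty$ be the expected number of uses of $a$ under $\QQ$. Suppose that an event $\cE$ of the run has $\QQ(\cE)\ge\frac12$ and $\PP_j(\cE)\le e^{-g}$, where $\gamma\ge g\ge\ln8$. Then
\[
\sum_at_a\min\{\kappa B_a(m_a,j),\gamma\}\ge g/16 .
\]
\end{lemma}
\begin{IEEEproof}
Call $a$ strong if $\kappa B_a(m_a,j)>\gamma$. If the strong actions have total $t_a$ at least $1/16$, we are done. Otherwise, stop $\Gamma$ before its first strong action. The event that $\cE$ occurs without a strong action has $\QQ$-probability at least $7/16$. By the chain rule and data processing, the other actions satisfy $\sum t_aD_a(m_a,j)\ge\frac7{16}g-\ln2\ge g/16$. Now apply (A3).
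\end{IEEEproof}

\section{Soft Elimination Framework}
Each iteration selects an action and two representatives, runs a sequential test on fresh samples, and keeps only the identity of the winner.

\subsection{Overlapping Clusters and Their Representatives}
\subsubsection{The Clustering Mechanism}
Let $w$ assign positive weights to a set $\cS\subseteq\mathcal H$ with $|\cS|\ge2$. Put
\[
W=w(\cS),\quad U=W-\max_jw_j,\quad \mass{X}=w(X)/U .
\]
For each action $a$, let $m_a\in\cS$ be a weighted median of the parameters. The sets $\{j:\eta_j>\eta_{m_a}\}$ and $\{j:\eta_j<\eta_{m_a}\}$ are the two \emph{sides}, and each has weight at most $W/2$. Each side also has $\mass{\cdot}\le1$, because it either omits a heaviest hypothesis or forces $U\ge W/2$.

A \emph{cut} is an action $a$ together with a hypothesis $v$ on one of its sides. Let $r=h_a(m_a,v)$ and define
\begin{align*}
\cF&=\{j\text{ on the side of }v: h_a(m_a,j)\ge r\},\\
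\cG&=\{j\text{ on the side of }v: h_a(m_a,j)\ge r/2\},\\
\cN&=\cS\setminus\cG,\qquad q=\mass{\cF}.
\end{align*}
The two clusters are $\cS\setminus\cF$ and $\cG$. They overlap in $\cG\setminus\cF$.

The \emph{score} of the cut is $r^2\varphi(q)$, where $\varphi$ is one of the increasing functions
\[
\varphi_1(q)=q,\qquad\varphi_2(q)=q\ln(e/q)
\]
on $(0,1]$. A \emph{best cut} maximizes the score subject to $q\ge1/(2H)$.

\subsubsection{The Competition Between Representatives}
The representatives are $v$ and the member $u$ of $\cN$ whose parameter is closest to $\eta_v$. All of $\cN$ is behind $u$, and all of $\cF$ is behind $v$. Since $h_a(m_a,u)<r/2$, we have $B_a(u,v)\ge r^2/4$.

A \emph{bout} takes $\lceil140/r^2\rceil$ samples with action $a$. It goes to $v$ if $v$ has the larger likelihood on these samples, and to $u$ otherwise. Let $k\ge1$ be the integer with
\[
64^{-k}<q\le64^{1-k}.
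\]
In a \emph{match}, $u$ wins as soon as it has taken more bouts than $v$, and $v$ wins if this does not happen within $k$ bouts. A match is thus a truncated one-sided Wald test on the outcomes of the bouts.

\subsection{The $\Psi$ Algorithm}
Algorithm~\ref{alg:psi}, Pruning Softly and Iteratively ($\Psi$), reduces the weight of every hypothesis outside the winner's cluster.

\begin{algorithm}[!htbp]
\caption{The $\Psi$ Algorithm}\label{alg:psi}
\begin{algorithmic}[1]
\State $w_j\gets1$ for all $j\in\mathcal H$; $G\gets0$
\While{$G<\ln(2H^4/\delta)$}
\State play the match of a best cut for $w$ and $\varphi_1$
\If{$u$ wins}
\State $w_j\gets w_j/2$ for $j\in\cF$; $G\gets G+q/4$
\Else
\State $w_j\gets8^{-k}w_j$ for $j\in\cN$; $G\gets G+k/2$
\EndIf
\EndWhile
\State return a hypothesis of largest weight
\end{algorithmic}
\end{algorithm}

The weights depend only on the sequence of winners. The algorithm can therefore be unrolled in advance into a \emph{match tree}, a binary tree with a match at each internal node and a decision at each leaf. No weights are stored at run time.

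\subsection{Adding Verification: The $\Psi$-V Algorithm}\label{sec:psiv}
The second algorithm adapts to the difficulty of the true hypothesis and to arbitrarily small error levels. It is specified by a number $R$, a partition of the hypotheses into classes $\cS_0,\cS_1,\dots$, a distribution over match trees for each nonempty class, and a possibly random list of one-sided Wald tests for each hypothesis.

In round $n=0,1,\dots$, the DM visits each nonempty class $\cS_l$ with $l\le n$. It draws a tree for that class and runs it for at most $R2^l$ samples. If the tree returns $i\in\cS_l$, the DM runs $n-l+1$ independent copies of the list of $i$. It declares $i$ if all these tests terminate within $(n-l+1)R2^l$ samples in total. Otherwise it moves on and forgets the attempt.

\section{Performance Analysis}
We analyze: (i) a single iteration; (ii) the error probability and budget of $\Psi$; (iii) the expected number of samples and ABR of $\Psi$-V; (iv) optimality among strategies with limited memory; and (v) the need for overlap.

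\subsection{A Single Iteration}
If any strategy identifies the hypothesis quickly, then for every choice of weights some single action has a good cut with small overlap.

\begin{lemma}\label{lem:cut}
Suppose that some strategy has budget $T$ at level $e^{-\gamma}\le1/8$ on $\cS$. Put $\Lambda_1=1+\ln(2H)$ and $\Lambda_2=1+\ln\ln(2eH)$. For all positive weights on $\cS$ and $i\in\{1,2\}$, a best cut for $\varphi_i$ exists and satisfies
\[
r^2\varphi_i(q)\ge\frac1{128\,T(1+\kappa\Lambda_i/\gamma)},\quad
\varphi_i(\mass{\cG})\le4\varphi_i(q).
\]
\end{lemma}
\begin{IEEEproof}
We run the given strategy on samples from the medians and apply Lemma~\ref{lem:com}. See Appendix~\ref{app:cut}.
\end{IEEEproof}

\begin{lemma}\label{lem:match}
Let $M\le k$ be the number of bouts in a match, and let $p_\theta=\PP_\theta(v\text{ wins})$.
\begin{enumerate}
\item If $\theta\in\cN$, then $p_\theta\le2^{-24k}$.
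\item If $\theta\in\cF$, then $p_\theta\ge1-2^{-49}$.
\item For every $\theta$, either $\PP_\theta(M>t)\le2^{-t/2}$ for all integers $t\ge0$, or $p_\theta\ge8^{-k}$. The first alternative holds on $\cN$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $x$ be the probability that a bout goes to $v$. By Lemma~\ref{lem:sef} and Markov's inequality, $x\le e^{-35}\le2^{-50}$ on $\cN$, and $1-x\le2^{-50}$ on $\cF$. To survive $t$ bouts, $v$ must take at least half of them, which has probability at most $(4x)^{t/2}$. This proves 1), and it proves 3) when $x\le1/8$. If $x>1/8$, then $p_\theta\ge x^k\ge8^{-k}$. Part 2) is the gambler's ruin bound $1-p_\theta\le(1-x)/x$.
\end{IEEEproof}

\subsection{Bounding the Error Probability and the Budget}
\begin{theorem}\label{thm:budget}
Let $\delta\le1/8$. The tree of $\Psi$ has $(H/\delta)^{O(1)}$ nodes. It is constructed from the parameters and the distances $h_a$ in time polynomial in $|\mathcal A|$, $H$ and $1/\delta$. Its budget at level $\delta$ is at most
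\[
C\Big(1+\frac{\kappa\ln H}{\ln(1/\delta)}\Big)\ln\frac H\delta\cdot T^*(\delta).
\]
For $\delta=H^{-\beta}$ with fixed $\beta>0$, this is $O(\kappa\log H)\,T^*(\delta)$.
\end{theorem}
\begin{IEEEproof}
The counter $G$ controls the total weight of pairs, the weight lost by the true hypothesis, the number of samples, and the number of leaves. See Appendix~\ref{app:budget}.
\end{IEEEproof}

\subsection{Bounding the Expected Number of Samples}
The next two lemmas supply the trees and the lists of $\Psi$-V. They are proved in Appendices~\ref{app:search} and~\ref{app:verify}.

\begin{lemma}[Search]\label{lem:search}
Suppose that some strategy has budget $T$ at level $1/8$ on $\cS$. There is a distribution over at most $H+1$ match trees, each with $H^{O(1)}$ nodes and decisions in $\cS$, with the following property. Under each $\theta\in\cS$, the random tree returns $\theta$ within $C\kappa T\ln H\ln\ln H$ samples with probability at least $0.9$.
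\end{lemma}

\begin{lemma}[Verification]\label{lem:verify}
Suppose that under $i$ a strategy declares $i$ with probability at least $1/2$ and has finite expected length $T_i$. Suppose that under each $j\ne i$ it declares $i$ with probability at most $e^{-\gamma_j}$, where $\gamma_j\ge\ln8$ and $\max_j\gamma_j-\min_j\gamma_j\le\ln H$. Then there is a list of $O(H\ln H)$ one-sided Wald tests, each repeated a fixed or an independent Poisson number of times, such that:
\begin{enumerate}
\item under $i$, its expected total length is at most $C\kappa T_i\ln H$;
\item under $j\neq i$, all its tests terminate with probability at most $e^{-2\gamma_j}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:seq}
Let $\Gamma$ be any strategy with finite expected length and error probability at most $1/16$ under each hypothesis. There is a $\Psi$-V algorithm, with $H^{O(1)}$ nodes and tests in total, such that for every $\theta$,
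\begin{align*}
\E_\theta N&\le C\kappa\ln H\ln\ln H\cdot\E_\theta^\Gamma N,\\
\PP_\theta(\hat\theta\ne\theta)&\le\tfrac12\PP^\Gamma_\theta(\hat\theta\ne\theta)+\tfrac12p_e(\Gamma).
\end{align*}
In particular, neither the maximal nor the average error probability increases.
\end{theorem}

\begin{corollary}\label{cor:abr}
For every $\delta\in(0,1)$, some $\Psi$-V algorithm, halted after at most $1/\delta$ samples, has ABR at most $C\kappa\ln H\ln\ln H\cdot\ABR^*_\delta$.
\end{corollary}

Both are proved in Appendix~\ref{app:seq}. Unlike Theorem~\ref{thm:budget}, they are existence results, because the construction uses the strategy being matched.

\subsection{Space Complexity and Optimality}
At run time, both algorithms keep a constant number of pointers and counters and one running sum of $y(x)$. Suppose that the samples are binary, $\kappa=O(1)$ and $T^*(1/H)\le H$. By Lemma~\ref{lem:cut}, a bout of $\Psi$ at level $1/H$ then has $O(H)$ samples, so $\Psi$ is an $O(\log H)$-bit strategy. The following converse shows that far more memory does not remove the logarithmic loss.

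\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1)$. For all large $H$ there are two instances with $H$ hypotheses, at most $2H$ actions, and $\pm1$ samples with means in $[0,1/2]$, such that the following hold for $b\le H^{1-\epsilon}$.
\begin{enumerate}
\item In the first instance, $T^*(1/H)\le H$. Every $b$-bit strategy with error probability at most $1/H$ under each hypothesis satisfies
\[
\PP_0\big(N>c\,\epsilon^2\ln H\cdot T^*(1/H)\big)\ge1/3 .
\]
\item In the second instance, for a suitable $\delta$, every $b$-bit strategy satisfies
\[
\ABR_\delta\ge c\,\epsilon\,\frac{\ln H}{\ln\ln H}\,\ABR^*_\delta .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In the construction, an action responds strongly to a few hypotheses, half as strongly to four times as many, and so on through $\Theta(\epsilon\log H)$ scales. All scales contribute equally to the divergence, and a DM that keeps every likelihood benefits from all of them. We show that a DM with $b$ bits benefits from only a constant number of scales, because the remaining evidence is spread too thinly to be stored. See Appendix~\ref{app:lower}.
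\end{IEEEproof}

Part 1) bounds both the budget and $\E_0N$. Together with Theorem~\ref{thm:budget}, it gives the main conclusion.

\begin{corollary}[The Price of Forgetting]\label{cor:price}
Consider all instances with $H$ hypotheses, $\pm1$ samples with means in $[0,1/2]$, and $T^*(1/H)\le H$. For fixed $\epsilon\in(0,1)$, uniformly over $C\ln H\le b\le H^{1-\epsilon}$,
\[
\sup_{\text{instances}}\frac{T_b^*(1/H)}{T^*(1/H)}=\Theta(\log H).
\]
\end{corollary}

\subsection{The Cost of Disjoint Clusters}
Call a strategy a \emph{partition procedure} if it begins by applying one fixed action repeatedly, retains one block of a fixed nontrivial partition of $\mathcal H$, and later declares a member of that block. The $\Phi$ and $\Phi$-$\Delta$ algorithms of \cite{VCG} have this form for every choice of clusters and representatives.

\begin{proposition}\label{prop:disjoint}
For prime $H$ there is an instance with normal samples on which $T^*(1/H)=O(\log H)$, so that $\Psi$ has budget $O(\log^2H)$. On this instance, every partition procedure with error probability at most $1/H$ under each hypothesis has $\max_\theta\E_\theta N=\Omega(H^2\log H)$, and the same bound holds for its budget at level $1/H$.
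\end{proposition}
\begin{IEEEproof}
Action $a\in\{1,\dots,H-1\}$ has unit variance and mean $(a\theta\bmod H)/H$. For $i\ne j$, the product $a(i-j)$ runs through all nonzero residues. At least half of the actions therefore separate the two means by at least $1/5$. Hence maximum likelihood on $O(\log H)$ uniformly random actions errs with probability at most $1/H$.

Under the first action of a partition procedure, there are $i$ and $j$ in different blocks whose means differ by $1/H$. The block of $i$ is retained with probability at least $1-1/H$ under $i$ and at most $1/H$ under $j$. Each sample contributes divergence $1/(2H^2)$, so the first iteration has expected length at least $2H^2((1-1/H)\ln H-\ln2)$ under $i$. For the budget, apply the same argument to the iteration truncated at that budget.
\end{IEEEproof}

\section{Conclusions}
For scalar samples, the architecture proposed in \cite{VCG} is nearly optimal on every instance once its clusters overlap and its pruning is gradual. It loses a factor $O(\log H)$ in sample budget at polynomially small error, and any strategy that always does substantially better needs almost one bit per hypothesis.

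Assumption (A1) cannot simply be dropped. Learning an $n$-bit parity from random equations requires either $\Omega(n^2)$ bits or $2^{\Omega(n)}$ samples \cite{Raz}. Adding constant noise to the equations gives an instance that satisfies (A3), has $H=2^n$, and costs every $O(\log H)$-bit strategy a factor $H^{\Omega(1)}$.

The constants here are not optimized. Three questions remain: (i) closing the $\log\log H$ gaps for the expected number of samples and the ABR; (ii) constructing $\Psi$-V in polynomial time; and (iii) determining the price without (A3).

\begin{thebibliography}{99}
\bibitem{Wald} A. Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math. Statist.}, vol. 16, pp. 117--186, 1945.
\bibitem{Armitage} P. Armitage, ``Sequential analysis with more than two alternative hypotheses, and its relation to discriminant function analysis,'' \emph{J. Roy. Statist. Soc. B}, vol. 12, pp. 137--144, 1950.
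\bibitem{Chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, pp. 755--770, 1959.
\bibitem{NAV} S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol. 58, pp. 2451--2464, 2013.
\bibitem{NJ} M. Naghshvar and T. Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol. 41, pp. 2703--2738, 2013.
\bibitem{GJL} K. Gan, S. Jia, and A. Li, ``Greedy approximation algorithms for active sequential hypothesis testing,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{VCG} G. Vershinin, A. Cohen, and O. Gurewitz, ``Iterative hypothesis pruning and distribution-based early labeling for sequential hypothesis testing,'' arXiv:2509.25908, 2025.
\bibitem{Lin} Z. Lin, H. N. Nguyen, J. Xu, and I. Ruchkin, ``Finite-sample analysis of elimination in active hypothesis testing,'' arXiv:2605.01039, 2026.
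\bibitem{HC} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, pp. 765--782, 1970.
\bibitem{BOS} T. Berg, O. Ordentlich, and O. Shayevitz, ``Statistical inference with limited memory: A survey,'' arXiv:2312.15225.
\bibitem{Shamir} O. Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{Proc. NIPS}, 2014.
\bibitem{Raz} R. Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{Proc. FOCS}, 2016.
\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett, and M. Moshkovitz, ``Bounded memory active learning through enriched queries,'' arXiv:2102.05047, 2021.
\bibitem{AW} S. Assadi and C. Wang, ``Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits,'' in \emph{Proc. STOC}, 2020.
\bibitem{HLZH} R. Huang, Z. Lyu, X. Zhu, and Z. Huang, ``Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits,'' arXiv:2603.13742, 2026.
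\bibitem{Nowak} R. D. Nowak, ``The geometry of generalized binary search,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 7893--7906, 2011.
\bibitem{GKR} D. Golovin, A. Krause, and D. Ray, ``Near-optimal Bayesian active learning with noisy observations,'' in \emph{Proc. NIPS}, 2010.
\bibitem{Indyk} P. Indyk, ``On approximate nearest neighbors under $\ell_\infty$ norm,'' \emph{J. Comput. Syst. Sci.}, vol. 63, pp. 627--638, 2001.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, pp. 1001--1018, 1994.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{BB} S. Ben-David and E. Blais, ``A tight composition theorem for the randomized query complexity of partial functions,'' in \emph{Proc. FOCS}, 2020.
\end{thebibliography}

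\appendices
\section{Deferred Proofs}

\subsection{Proof of Lemma \ref{lem:cut}}\label{app:cut}
Truncate the strategy after $T$ samples, and define $\QQ$ and $t_a$ as in Lemma~\ref{lem:com} from the medians $m_a$. Then $\sum_at_a\le T$. At most one hypothesis is declared with $\QQ$-probability above $1/2$. Let $J$ consist of the other members of $\cS$ whose weight is at least $U/(2H)$. Then $\mass J\ge1/2$.

For $j\in J$, apply Lemma~\ref{lem:com} with $g=\gamma$ to the event that $j$ is not declared. Write $h_{aj}=h_a(m_a,j)$, and use $B_a\le2h_a^2$ when $h_a^2\le1/2$. Summing with weights $w_j/U$ gives
\begin{equation}\label{eq:avg}
\frac\gamma{32}\le\sum_at_a\sum_{j\in J}\frac{w_j}U\Big(2\kappa h_{aj}^2+\gamma\ind{h_{aj}^2>\tfrac12}\Big).
\end{equation}
In particular some $j\in J$ has $h_{aj}>0$, so a cut with $q\ge1/(2H)$ exists. Let $\rho$ be the best score.

Fix an action and a side. List the members of $J$ on that side from the farthest to the nearest. Let $x_l$ be the total of $w_j/U$ over the first $l$ of them, with $x_0=0$. Then $1/(2H)\le x_l\le1$ for $l\ge1$. The cut defined by the $l$th member has $q\ge x_l$, so this member has $h_{aj}^2\le\rho/\varphi_i(x_l)$. Moreover,
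\[
\sum_l\frac{x_l-x_{l-1}}{\varphi_i(x_l)}\le1+\int_{1/(2H)}^1\frac{dx}{\varphi_i(x)}=\Lambda_i .
\]
If the $l$th member has $h_{aj}^2>1/2$, then $x_l\le\varphi_i(x_l)<2\rho$. Adding the two sides, \eqref{eq:avg} yields $\gamma/32\le4T\rho(\kappa\Lambda_i+\gamma)$, which is the first claim.

The member of $\cG$ nearest to the median defines a cut with radius at least $r/2$ whose set $\cF$ is the present $\cG$. Its score is at most $\rho=r^2\varphi_i(q)$, which gives the second claim.

\subsection{Proof of Theorem \ref{thm:budget}}\label{app:budget}
Let $g\in\{q/4,k/2\}$ be the increment of $G$ in a match. Always $g\ge q/4\ge1/(8H)$, so the tree is finite. Since $k=O(\ln H)$, every leaf has $G\le C\ln(H/\delta)$.

\subsubsection{Size}
We have $e^{-10q/4}\le1-q/2$ and $e^{-10k/2}\le\frac12 64^{-k}\le q/2$. By induction on the tree, the sum of $e^{-10G}$ over the leaves is at most $1$. Hence there are $(H/\delta)^{O(1)}$ leaves. At each node, at most $|\mathcal A|H$ cuts are compared.

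\subsubsection{The weight of pairs}
Let $\Pi=\sum_{i<j}w_iw_j$. From $2\Pi=W^2-\sum_jw_j^2$ we get $WU/2\le\Pi\le WU$. We claim that a match multiplies $\Pi$ by at most $e^{-g}$.

If $u$ wins, $\Pi$ falls by at least $\frac12w(\cF)w(\cN)\ge qUW/4\ge q\Pi/4$.

If $v$ wins, the new value is at most $8^{-k}\Pi+\Pi_{\cG}$, where $\Pi_{\cG}\le w(\cG)^2/2$ is the weight of pairs within $\cG$. Since $w(\cN)\ge w(\cG)$, we have $\Pi_{\cG}\le\Pi/3$. This settles $k=1$, because $\frac18+\frac13<e^{-1/2}$. For $k\ge2$, Lemma~\ref{lem:cut} gives
\[
\Pi_{\cG}/\Pi\le\mass{\cG}^2\le16q^2\le8^{-k},
\]
and $2\cdot8^{-k}\le e^{-k/2}$. Thus at all times
\begin{equation}\label{eq:pairs}
\Pi<H^2e^{-G}.
\end{equation}

\subsubsection{Two supermartingales}
Fix $\theta$, and let a match multiply $w_\theta$ by $e^{-\ell}$. We claim that, given the past,
\begin{equation}\label{eq:super}
\E_\theta e^{4\ell-g}\le1,\qquad\E_\theta e^{c_0qM-g}\le1,
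\end{equation}
where $c_0>0$ is an absolute constant. We use Lemma~\ref{lem:match} throughout.

For $\theta\in\cN$, the first expectation is at most
\[
e^{-q/4}+2^{-24k}8^{4k}\le1-q/5+q/64 .
\]
For $\theta\in\cF$, it is at most $16\cdot2^{-49}+e^{-1/2}$. In the overlap, $\ell=0$.

For the second expectation, suppose first that $\PP_\theta(M>t)\le2^{-t/2}$ for all $t$. For small $c_0$, Jensen's inequality gives $\E_\theta e^{c_0qM}\le(\E_\theta e^{c_0M})^q\le e^{q/4}$, and $g\ge q/4$. Otherwise $p_\theta\ge8^{-k}$. Since $qM\le64^{1-k}k\le8^{1-k}$, the expectation is then at most
\[
e^{8c_08^{-k}}\big(1-8^{-k}(1-e^{-1/2})\big),
\]
which is at most $1$ for $c_0\le1/24$. This proves \eqref{eq:super}.

\subsubsection{Conclusion}
Put $x=\ln(2/\delta)$. By \eqref{eq:super} and Ville's inequality, with probability at least $1-\delta$ the run ends with
\[
4\ln(1/w_\theta)\le G+x,\qquad c_0\sum qM\le G+x .
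\]
Since $G\ge x+4\ln H$ at the end, the first bound and \eqref{eq:pairs} give $w_\theta^2\ge H^2e^{-G}>\Pi$. Hence $\theta$ is the unique heaviest hypothesis.

A match uses at most $141M/r^2=141qM/(r^2q)$ samples. The second bound and Lemma~\ref{lem:cut}, with $T=T^*(\delta)$, give the stated budget.

\subsection{Proof of Lemma \ref{lem:search}}\label{app:search}
Assume $|\cS|\ge2$, and first fix a prior with full support on $\cS$. Let $w$ be the exact posterior given the winners so far. While $\max_jw_j\le0.99$, play the match of a best cut for $w$ and $\varphi_2$. Then return the most probable hypothesis.

Consider one match, with winner $Y$, and let $\theta$ be distributed as $w$. Here $W=1$ and $0.01\le U\le1$. We claim that
\begin{equation}\label{eq:info}
\mathrm{Ent}(Y)\le8\varphi_2(q),\quad\E M\le C,\quad I(\theta;Y)\ge c\,\varphi_2(q),
\end{equation}
where $\mathrm{Ent}$ is Shannon entropy and $I$ is mutual information.

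Let $\bar p$ be the probability that $v$ wins. By Lemma~\ref{lem:match},
\[
\bar p\le w(\cG)+2^{-24k}\le\min\{0.51,\,2\mass{\cG}\}.
\]
By concavity and Lemma~\ref{lem:cut}, $\mathrm{Ent}(Y)\le\varphi_2(\bar p)\le2\varphi_2(\mass{\cG})\le8\varphi_2(q)$.

Next, $\E M\le4+k\mass{\cG}\le4+4k\varphi_2(q)\le C$.

Finally, $\bar p\le\min\{0.51,16\sqrt q\}$, because $\varphi_2(q)\le2\sqrt q$. Hence $\ln(1/\bar p)\ge c\ln(e/q)$. For $\theta\in\cF$ we have $p_\theta\ge1-2^{-49}$, so the divergence of $\mathrm{Bernoulli}(p_\theta)$ from $\mathrm{Bernoulli}(\bar p)$ is at least $\frac12\ln(1/\bar p)$. Since $w(\cF)\ge q/100$, the last part of \eqref{eq:info} follows.

The winners carry at most $\ln H$ nats about $\theta$. The chain rule therefore gives $\E\sum\varphi_2(q)\le C\ln H$, where the sum is over the matches played. This has three consequences.
\begin{itemize}
\item The expected number of matches is at most $CH\ln H$, as $\varphi_2(q)\ge1/(2H)$.
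\item The entropy of the final leaf is at most $C\ln H$.
\item The expected number of samples is at most $C\kappa T\ln H\ln\ln H$. Indeed, a match has expected length at most $C/r^2$, and Lemma~\ref{lem:cut} with $\gamma=\ln8$ gives $1/r^2\le C\kappa T\ln\ln H\cdot\varphi_2(q)$.
\end{itemize}

Turn a node into a leaf, with an arbitrary decision in $\cS$, if its probability is below $H^{-C_1}$ or its depth exceeds $H^{C_1}$. The remaining tree has $H^{O(1)}$ nodes. For a large absolute constant $C_1$, three applications of Markov's inequality show that it returns $\theta$ within the stated number of samples with prior-averaged probability at least $0.96$.

Now consider the vectors of success probabilities, indexed by $\theta\in\cS$, of all trees with this size and sample limit. Suppose that their convex hull had no point with all coordinates at least $0.9$. A separating hyperplane would give a prior under which every tree succeeds with probability at most $0.9$. Perturbing this prior to have full support contradicts the previous paragraph. By Carath\'eodory's theorem, $H+1$ trees suffice.

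\subsection{Proof of Lemma \ref{lem:verify}}\label{app:verify}
Let $\gamma=\max_j\gamma_j$, so that $\gamma_j\ge\gamma/H$. Apply Lemma~\ref{lem:com} with $m_a=i$ to the event that $i$ is declared. It gives numbers $s_a\ge0$ with $\sum_as_a\le16\kappa T_i$ and
\[
\sum_as_a\min\{B_a(i,j),\gamma\}\ge\gamma_j\quad(j\ne i).
\]
Passing to a basic optimal solution of this linear program, we may assume that fewer than $H$ of the $s_a$ are positive. For these actions define levels
\[
\beta_{a,l}=2^{-l}\gamma/\max\{1,s_a\},\quad0\le l\le\lceil\log_2(2H^2)\rceil .
\]
Let $\beta_a(j)$ be the largest level not exceeding $B_a(i,j)$, or zero if there is none. We claim that
\begin{equation}\label{eq:cover}
\sum_as_a\beta_a(j)\ge\gamma_j/4 .
\end{equation}
First, $\sum_as_a\min\{B_a(i,j),\beta_{a,0}\}\ge\gamma_j$, because any term changed by the new cap equals $\gamma$. The terms below the lowest level total at most $H\gamma/(2H^2)\le\gamma_j/2$. Rounding the others down to a level loses at most a factor of two. This proves \eqref{eq:cover}.

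Put $g=1$ if $\gamma\le2\ln H$, and $g=\gamma/\ln H$ otherwise. For each $a$, each $l$ and each direction from $\eta_i$, let $v$ be the nearest hypothesis in that direction with $B_a(i,v)\ge\beta_{a,l}$, if one exists. List the test of $i$ against $v$ with threshold $g$ a Poisson number of times, with mean $64s_a\beta_{a,l}/g$.

By Section~\ref{sec:wald}, the expected length under $i$ is at most
\[
256\sum_{a,l}s_a(\beta_{a,l}/g+1)\le C\ln H\sum_as_a ,
\]
since $\sum_l\beta_{a,l}\le2\gamma$ and $\gamma/g\le2\ln H$.

Let $X_j$ count the listed tests for which $j$ is behind the challenger. Given the list, all tests terminate under $j$ with probability at most $e^{-gX_j}$. By \eqref{eq:cover}, $X_j$ is Poisson with mean $\nu_j\ge16\gamma_j/g$.

If $g=1$, then $\E e^{-X_j}=e^{-(1-1/e)\nu_j}\le e^{-2\gamma_j}$.

Otherwise $\gamma_j\ge\gamma/2$, so $\nu_j\ge8\ln H$ and $\PP(X_j<\nu_j/4)\le e^{-\nu_j/4}\le H^{-2}$. Some realization of the list therefore has $gX_j\ge4\gamma_j$ for all $j$ and at most twice the average expected length. Fix that realization.

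\subsection{Proofs of Theorem \ref{thm:seq} and Corollary \ref{cor:abr}}\label{app:seq}
Let $T_\theta=\E^\Gamma_\theta N$. The probability that $\Gamma$ takes no sample does not depend on $\theta$, and the error bound forces it to be at most $1/8$. Hence $T_\theta>1/2$, and the classes
\[
\cS_l=\{\theta:2^{l-1}<T_\theta\le2^l\},\quad l\ge0,
\]
partition the hypotheses. By Markov's inequality, $\Gamma$ has budget $2^{l+4}$ at level $1/8$ on $\cS_l$. Take the trees of Lemma~\ref{lem:search}.

Let $\varepsilon_{ji}=\PP_j^\Gamma(\hat\theta=i)$, which is positive because the densities under each action have a common support. For each $i$, take the list of Lemma~\ref{lem:verify} with $\gamma_j=\gamma_{ji}$, where
\[
e^{-\gamma_{ji}}=\max\Big\{\varepsilon_{ji},\ \frac1H\max_{j'\ne i}\varepsilon_{j'i}\Big\}\le\frac1{16}.
\]
Let $R=C\kappa\ln H\ln\ln H$ with $C$ large.

Round $n$ uses at most $\sum_{l\le n}(n-l+2)R2^l\le6R2^n$ samples. Let $\theta\in\cS_l$ and $n\ge l$. The search in $\cS_l$ returns $\theta$ with probability at least $0.9$. By Markov's inequality, its verification then meets the deadline with probability at least $0.9$. Each such round thus ends the procedure with probability above $3/4$. Therefore $\E_\theta N\le18R2^l\le36RT_\theta$.

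A hypothesis $i$ is proposed only by its own class, and on the $t$th visit to that class it must pass $t$ copies of its list. For $j\ne i$ we obtain
\[
\PP_j(\hat\theta=i)\le\sum_{t\ge1}e^{-2t\gamma_{ji}}\le\frac12\Big(\varepsilon_{ji}+\frac1H\sum_{j'\ne i}\varepsilon_{j'i}\Big).
\]
Summing over $i\ne j$ proves the theorem.

For the corollary, take $\Gamma$ with ABR at most $2\ABR^*_\delta$. Let $\cS$ be the set of hypotheses under which it errs with probability at most $1/16$. If $|\cS|\le1$, then $\ABR_\delta(\Gamma)\ge1/32$, and guessing without samples suffices.

Otherwise, apply the construction above to $\cS$, with the same value of $H$. It does not increase the sum of the error probabilities over $\cS$. Halt it after $\lfloor1/\delta\rfloor$ samples. For $\theta\in\cS$, this adds at most $\delta\E_\theta N$ to the error probability. For $\theta\notin\cS$, the risk is at most $2\le32\,\PP^\Gamma_\theta(\hat\theta\ne\theta)$. Averaging over $\theta$ completes the proof.

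\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Throughout, $H$ is large in terms of $\epsilon$.

\subsubsection{The instances}
Put
\begin{gather*}
L=\big\lfloor\tfrac\epsilon{12}\log_4H\big\rfloor,\quad Z=4^L,\quad d=\lceil H/Z^5\rceil,\\
\pi=Z^6/H,\quad\xi=L^{11}/H,\quad\sigma=\sqrt{\xi/\pi}\le1 .
\end{gather*}
Thus $Z^{12}\le H^\epsilon$, and $Z$ exceeds every fixed power of $\ln H$. Let the random variable $\mu$ equal $\sigma2^{-l}$ with probability $\pi4^l$ for $l=1,\dots,L$, and zero otherwise. With $p=\PP(\mu\ne0)$, for every $V\ge0$ we have
\begin{equation}\label{eq:mu}
p\le\frac{2Z^7}H,\quad\E\mu^2=\xi L,\quad\PP(\mu^2V>1)\le2\xi V .
\end{equation}
The factor $L$ between the last two expressions is the source of the gap.

A \emph{profile} $\vm=(\mu_1,\dots,\mu_d)$ lists the means of $d$ \emph{base actions}. A random profile has independent coordinates distributed as $\mu$. Hypothesis $0$ has the zero profile, and hypotheses $j\ge1$ receive independent random profiles $\vm_j$. The first instance has only the base actions. The second adds a \emph{point action} for each $j\ge1$, with mean $1/2$ under $j$ and mean $0$ otherwise.

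\subsubsection{Unrestricted strategies}
For $i\ne j$, the quantity $\|\vm_i-\vm_j\|^2/\sigma^2$ is a sum of independent terms in $[0,1]$ with total mean at least $d\pi L\ge ZL$. By the Chernoff and union bounds, with probability tending to one, all pairs satisfy $\|\vm_i-\vm_j\|^2\ge d\xi L/2$.

Two $\pm1$ distributions whose means differ by $x$ have $h^2\ge x^2/8$. After $t$ uniformly random base actions, a given wrong hypothesis is therefore at least as likely as the true one with probability at most $e^{-t\xi L/16}$. In the first instance, this gives
\begin{equation}\label{eq:opt1}
T^*(1/H)\le\lceil32\ln H/(\xi L)\rceil\le H .
\end{equation}

In the second instance, take $t=\lceil224\ln L/(\xi L)\rceil$. With probability at least $1-1/L$, the truth is among the $\lceil H/L^{13}\rceil$ most likely hypotheses. Check each nonzero one with $O(\ln H)$ uses of its point action, at error probability $H^{-2}$, and declare $0$ if none is confirmed. With $\delta=\xi$, this gives
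\begin{equation}\label{eq:opt2}
\ABR^*_\xi\le C(\ln L)/L .
\end{equation}

\subsubsection{Strategies with limited memory}
Let a strategy that has stopped remain in its terminal state while taking and ignoring samples of a base action. Divide time into epochs of $m=\lfloor1/(\xi L)\rfloor$ steps, and let $s_i$ be the state after $i$ epochs.

\begin{proposition}\label{prop:key}
With probability tending to one over the profiles, the following holds for all $b$-bit strategies with $b\le H^{1-\epsilon}$ simultaneously. Let $k\le L^2$, $n=km$ and $\lambda\in\{L^{10},Z\}$. Let $\cE$ be a set of states with $\PP_0(s_k\in\cE)\ge1/2$. Then
\begin{multline*}
\frac1{H-1}\sum_{j\ge1}\sum_{s\in\cE}\min\{\PP_j(s_k=s),\PP_0(s_k=s)\}\\
\ge e^{-100\xi n-4}-\frac{CL^2}{\sqrt\lambda}-\frac{\lambda n}{H-1}.
\end{multline*}
The last term can be omitted if no point action is used.
\end{proposition}

We first deduce the theorem. Fix profiles for which Proposition~\ref{prop:key}, \eqref{eq:opt1} and \eqref{eq:opt2} hold.

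For part 1), take $\lambda=Z$ and $k=\lfloor L^2/300\rfloor$. Then $L/400\le\xi n\le L/300$, so $e^{-100\xi n}\ge Z^{-1/4}$. Let $\cE$ be the set of terminal states that declare $0$. If $\PP_0(s_k\in\cE)\ge1/2$, then some $j\ge1$ has
\[
\PP_j(\hat\theta=0)\ge e^{-4}Z^{-1/4}-CL^2Z^{-1/2}>1/H,
\]
a contradiction. Hence $\PP_0(N>n)\ge\frac12-\frac1H\ge\frac13$. By \eqref{eq:opt1}, $n/T^*(1/H)\ge cL^2/\ln H\ge c\,\epsilon^2\ln H$.

For part 2), take $\lambda=L^{10}$ and $k=L$, and let $\cE$ contain all states. Then $\frac12\le\xi n\le1$, and the bound of the proposition is at least $e^{-104}-o(1)$. The pairs $(j,s)$ in which $s$ declares $j$ contribute at most $1/(H-1)$ to its left side, because the minimum is at most $\PP_0(s_k=s)$. Thus, with average probability at least $c$, the strategy has not declared the truth by time $n$. On this event, $\xi N+\ind{\hat\theta\ne\theta}\ge1/2$. So $\ABR_\xi\ge c$, and \eqref{eq:opt2} gives the claim.

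\subsubsection{Proof of Proposition \ref{prop:key}}
Let $\PP_\vm$ be the law of a run in which the base actions have profile $\vm$ and all point actions have mean zero. Set $\mu_a=0$ for point actions. Write $a_t$ and $x_t$ for the action and sample at step $t$. In Steps 1--3, $\vm$ is a fresh random profile, independent of the instance, and $\E_\vm$ averages over it.

\emph{Step 1: a fresh profile is hard to detect.}
Let $\omega$ be the record of the first $n$ steps, including the states. For a base action $a$, let $n_a$ be its number of uses. Let $V_a$ be the maximum of $n_a$ and the squares of all partial sums of its samples. Under $\PP_0$ the samples are fair signs, so Doob's inequality gives $\E_0V_a\le5\E_0n_a$.

Call $\vm$ \emph{clean} if $\mu_a^2V_a\le1$ for all base actions. Define
\[
\ell_a(\mu)=\prod_{t:\,a_t=a}(1+\mu x_t),\quad
Y_a=\E_\mu\big[\ell_a(\mu)\ind{\mu^2V_a\le1}\big].
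\]
The joint law of $\omega$ and the event that $\vm$ is clean is the sub-probability measure $\bar\PP=(\prod_aY_a)\PP_0$.

For fixed $\mu$, the running value of $\ell_a(\mu)$ is a $\PP_0$-martingale. It is at most $e$ while the running value of $\mu^2V_a$ is at most $1$, and at most $3e/2<5$ when that condition first fails. Optional stopping and \eqref{eq:mu} give
\[
\E_0Y_a\ge1-10\xi\,\E_0V_a\ge1-50\xi\,\E_0n_a .
\]
Also $|Y_a-1|\le2p$, so $\ln Y_a\ge Y_a-1-4p^2$. Since $4dp^2\le32Z^9/H\le1$, we obtain
\[
\E_0\ln(d\PP_0/d\bar\PP)\le50\xi n+1 .
\]
By the log-sum inequality, the left side is at least $\frac12\ln(1/\bar\PP(s_k\in\cE))-\ln2$. Hence
\begin{equation}\label{eq:step1}
\bar\PP(s_k\in\cE)\ge e^{-100\xi n-4}.
\end{equation}

\emph{Step 2: the epochs are quiet.}
Within an epoch, let $\Lambda_t=\prod(1+\mu_{a_{t'}}x_{t'})$ and $X_t=\sum\mu_{a_{t'}}^2$, where the product and sum run over its first $t$ steps. Call the epoch \emph{quiet} if $X_m\le\frac12\ln\lambda$ and $\max_t\Lambda_t\le\lambda$.

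Given $\omega$ and cleanliness, the coordinates of $\vm$ are independent. Each has density at most $e/Y_a\le3$ with respect to the law of $\mu$. So $X_m$ is a sum over actions of independent terms in $[0,1]$, with total mean at most $3m\xi L\le3$. The conditional mean of $e^{X_m}$ is then at most $e^6$, and $X_m>\frac12\ln\lambda$ has conditional probability at most $e^6\lambda^{-1/2}$.

Under $\PP_\vm$, the process $\Lambda_te^{-X_t}$ is a supermartingale. The probability that $X_m\le\frac12\ln\lambda$ and $\max_t\Lambda_t>\lambda$ is therefore at most $\lambda^{-1/2}$. Together with \eqref{eq:step1}, this gives
\begin{multline}\label{eq:step2}
\E_\vm\PP_\vm(s_k\in\cE,\text{ all epochs quiet})\\
\ge e^{-100\xi n-4}-CL^2\lambda^{-1/2}.
\end{multline}

\emph{Step 3: the evidence of a quiet epoch is forgotten.}
For epoch $i$, let $M_0^i$ be the transition kernel of the state under $\PP_0$. Define the substochastic kernels
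\begin{align*}
Q_\vm^i(s,s')&=\E_0\big[\Lambda_m\ind{\text{quiet},\,s_i=s'}\,\big|\,s_{i-1}=s\big],\\
M_\vm^i(s,s')&=\E_0\big[\min\{\Lambda_m,\lambda\}\ind{s_i=s'}\,\big|\,s_{i-1}=s\big],
\end{align*}
and $\hat M_\vm^i=\min\{M_\vm^i,M_0^i\}$. Note that $Q_\vm^i\le M_\vm^i$.

For substochastic kernels $K^1,\dots,K^k$, let $K(\cE)$ be the mass that their product carries from the initial state to $\cE$. Thus the left side of \eqref{eq:step2} is $\E_\vm Q_\vm(\cE)$. If $\tilde K^i\le M_0^i$ for all $i$, then replacing the factors one at a time, starting with the first, gives
\begin{equation}\label{eq:tele}
K(\cE)-\tilde K(\cE)\le\sum_i\E_0\sum_{s'}(K^i-\tilde K^i)_+(s_{i-1},s').
\end{equation}

We claim that for every epoch $i$ and state $s$,
\begin{equation}\label{eq:forget}
\E_\vm\sum_{s'}(Q_\vm^i-M_0^i)_+(s,s')\le Z^{-1/2}.
\end{equation}
Start the epoch in state $s$ under $\PP_0$. Let $\chi_t$ indicate that $X_t\le\frac12\ln\lambda$ and $\max_{t'<t}\Lambda_{t'}\le\lambda$. It is determined by $\vm$, $a_t$ and the earlier steps. The stopped ratio
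\[
\tilde\Lambda=1+\sum_t\chi_t\Lambda_{t-1}\mu_{a_t}x_t
\]
is nonnegative and equals $\Lambda_m$ in a quiet epoch.

Let $J(\vm,s')$ indicate that $Q^i_\vm(s,s')>M^i_0(s,s')$. Define
\[
\Delta_{s'}=\E_\vm\big[J(\vm,s')(\tilde\Lambda-1)\big]=\sum_tz_tx_t,
\]
where $z_t=\E_\vm[J(\vm,s')\chi_t\Lambda_{t-1}\mu_{a_t}]$. The left side of \eqref{eq:forget} is at most $\E_0\Delta_{s_i}\le\E_0\max_{s'}\Delta_{s'}$.

Whichever action is chosen, $\mu_{a_t}$ is nonzero with probability at most $p$ over $\vm$. By Cauchy--Schwarz, $z_t^2\le\lambda^2p\,\E_\vm[\chi_t\mu_{a_t}^2]$. Hence $\sum_tz_t^2\le Z^2p\ln Z$ on every run. Each $z_t$ is determined before the fair sign $x_t$ is drawn, so
\[
\E_0e^{y\Delta_{s'}}\le e^{y^2Z^2p\ln Z/2}\quad\text{for all }y .
\]
There are at most $2^b$ states, and $pb\le2Z^7H^{-\epsilon}\le2Z^{-5}$. The maximal inequality for subgaussian variables now gives
\[
\E_0\max_{s'}\Delta_{s'}\le\sqrt{2bZ^2p\ln Z}\le Z^{-1/2}.
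\]
This proves \eqref{eq:forget}, and it is the only use of the memory bound.

Since $Q_\vm^i\le M_\vm^i$, we have $(Q^i_\vm-\hat M^i_\vm)_+=(Q^i_\vm-M^i_0)_+$. Combining \eqref{eq:step2}, \eqref{eq:tele} and \eqref{eq:forget} yields
\begin{equation}\label{eq:step3}
\E_\vm\hat M_\vm(\cE)\ge e^{-100\xi n-4}-CL^2\lambda^{-1/2}.
\end{equation}

\emph{Step 4: from a fresh profile to the actual hypotheses.}
The strategy may depend on the profiles $\vm_j$, so we need a bound that is uniform over strategies. Write
\begin{equation}\label{eq:product}
\hat M_\vm(\cE)=\E_0\Big[\ind{s_k\in\cE}\prod_{i\le k}\min\{1,R_i(\vm)\}\Big],
\end{equation}
where $R_i(\vm)=M_\vm^i(s_{i-1},s_i)/M_0^i(s_{i-1},s_i)$. For fixed states, $R_i$ is a convex combination of functions from the family
\[
\mathcal D=\Big\{\vm\mapsto\min\Big\{\lambda,\prod_{a\le d}(1+\mu_a)^{y_a}(1-\mu_a)^{y'_a}\Big\}\Big\},
\]
where $y_a,y'_a\in\{0,\dots,m\}$ and $\lambda\in\{L^{10},Z\}$. This family depends on neither the strategy nor the profiles. Its functions take values in $[0,Z]$, and $|\mathcal D|\le2(m+1)^{2d}$.

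Let $\mathcal D'$ consist of all products of at most $L^2$ factors $\min\{1,R\}$, where each $R$ is an average of $Z^3$ members of $\mathcal D$. Then
\[
\ln|\mathcal D'|=O(L^2Z^3d\ln H)=o(H/Z).
\]
By Hoeffding's inequality and a union bound, with probability tending to one, every $F\in\mathcal D'$ satisfies
\begin{equation}\label{eq:net}
\frac1{H-1}\sum_{j\ge1}F(\vm_j)\ge\E_\vm F(\vm)-Z^{-1/2}.
\end{equation}
This is the event on which the proposition holds.

Given any convex combinations $R_1,\dots,R_k$, replace each by the average of $Z^3$ independent draws from its mixing distribution. At each fixed $\vm$, the expected absolute error in each factor is at most $Z/Z^{3/2}=Z^{-1/2}$. The resulting random product lies in $\mathcal D'$, and its expected distance from $\prod_i\min\{1,R_i(\vm)\}$ is at most $L^2Z^{-1/2}$ at each $\vm$. Average \eqref{eq:net} over these draws, and then over the states in \eqref{eq:product}. This gives
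\begin{equation}\label{eq:step4}
\frac1{H-1}\sum_{j\ge1}\hat M_{\vm_j}(\cE)\ge\E_\vm\hat M_\vm(\cE)-3L^2Z^{-1/2}.
\end{equation}

\emph{Step 5: point actions.}
Let $K_j^i$ be the true kernel of epoch $i$ under hypothesis $j$. If point action $j$ is not used in the epoch, the likelihood ratio of $j$ against $0$ is $\Lambda_m$ evaluated at $\vm_j$. Hence $M^i_{\vm_j}(s,s')-K_j^i(s,s')$ is at most $\lambda$ times the $\PP_0$-probability of moving from $s$ to $s'$ while using point action $j$.

Apply \eqref{eq:tele} with $K^i=\hat M^i_{\vm_j}$ and $\tilde K^i=\min\{K_j^i,M_0^i\}$. An epoch uses at most $m$ point actions, so the losses, summed over $j$ and $i$, total at most $\lambda n$. They vanish if no point action is used. The product of the kernels $\tilde K^i$ gives each state at most its probability under $\PP_j$ and at most its probability under $\PP_0$. With \eqref{eq:step3} and \eqref{eq:step4}, this proves Proposition~\ref{prop:key}, and hence Theorem~\ref{thm:lower}.

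\end{document}
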